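# Abel's theorem and integral combinations of Heavisides

Claude

*Autonomous unpublished manuscript*

**Key words** Feedforward neural network, Heaviside function, integral formula, null weight, identifiability, equal-weight quadrature, iterated Laplacian, abelian differential

**MSC (2020)** Primary: 26B40, 44A12; Secondary: 14H05, 41A25, 53A60, 65D32, 68T07

On a bounded convex domain in $\mathbb R^d$, $d\ge2$, different integral combinations of Heaviside plane waves can represent the same function. We determine this ambiguity for finite weights carried by sets of finite length, with no regularity assumed: apart from trivial symmetries, two such weights of one function differ by an abelian differential on a real algebraic curve. The degree of the curve governs finite networks. If networks with $O(n)$ units of output weight $\pm1$ have output variance at most $\sigma^2$, then every nonzero limit of their rescaled weights is such a differential, on a curve of degree at most $12\sigma^2$, and this bound is sharp. For a real-analytic target, $12n^2$ times the least mean square error of networks with at most $\Lambda n$ units of weight $\pm1/n$ converges to an integer or to infinity. The limit is finite for polynomials when $\Lambda$ is large, and is infinite for the Gaussian.

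## 1 Introduction

A formula

$$f(x)=\int\vartheta(e\cdot x+b)\,d\mu(e,b),\tag{1.1}$$

with $\vartheta$ the Heaviside function, describes $f$ as the output of a perceptron network whose hidden units are distributed according to a signed measure $\mu$. Kainen, Kůrková and Vogt [9], extending Ito [8] and Kůrková, Kainen and Kreinovich [11], found such a formula for smooth functions of controlled decay. They noted that some weights represent the zero function, and they asked how a finite network should be extracted from (1.1) by quadrature.

Both matters depend on how far the output determines the hidden layer. For finite networks with standard activation functions, exact equality of outputs forces equality of parameters up to evident symmetries (Sussmann [20], Kůrková and Kainen [10]). The same holds for finite measures when the output is known on all of $\mathbb R^d$ (see Ongie et al. [15], and McCarty [14] for piecewise linear outputs). On a bounded domain it fails, even for units whose hyperplanes cut the domain. Sonoda, Ishikawa and Ikeda [18] describe null spaces of integral formulas in a Hilbert space of weights, and discretize null elements to obtain $n$-unit networks with output $O(n^{-1/2})$.

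In this paper we locate the point where uniqueness fails on a bounded convex domain and classify what happens there. On sets of zero length the weight is determined by the output. On sets of finite length it is determined up to the relations supplied by Abel's theorem on algebraic curves. We then show that these relations are exactly the limits of networks with $O(n)$ units of weight $\pm1/n$ and output $O(1/n)$. The same argument gives the exact asymptotic error of equal-weight quadrature, on the scale $1/n$, for every real-analytic target. The estimates of Barron [2], Makovoz [12], and Siegel and Xu [17] concern orders of approximation. Exact constants are classical for $d=1$ (Bennett [4], Barrow and Smith [3]).

The closest earlier result is the converse of Abel's theorem due to Lie, Wirtinger and Griffiths [6] (see also Henkin and Passare [7], and Pereira and Pirio [16]). It starts from finitely many smooth arcs with smooth densities. Here the starting point is a measure, or a sequence of finite networks, and the arcs have to be produced. The theorem of Tasso [21] on measures with finite slices is related, but its conclusion is rectifiability.

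Section 2 sets out notation, and Section 3 describes the weights that come from algebraic curves. The main theorems are stated in Section 4 and illustrated in Section 5. Section 6 contains lemmas and Section 7 the proofs. Section 8 treats polynomials, the Gaussian and other activation functions, and a short discussion follows.

## 2 Networks and weights

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a nonempty bounded open convex set of volume $|\Omega|$. Put $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ for $t<0$. For $p=(e,b)\in S^{d-1}\times\mathbb R$ write

$$p(x)=e\cdot x+b,\qquad H_p=\{x:p(x)=0\},\qquad K_p=\{x\in\Omega:p(x)\ge0\}.$$

Let $Z$ be the open set of those $p$ for which $H_p$ meets $\Omega$.

Units outside $Z$ are constant on $\Omega$, and $\vartheta(p(x))+\vartheta(-p(x))=1$ almost everywhere. To remove these trivial ambiguities, we define a *weight* to be a finite signed Borel measure $\mu$ on $Z$ that is odd under $p\mapsto-p$. Its total variation is $\|\mu\|$, and

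$$T\mu(x)=\int_Z\vartheta(p(x))\,d\mu(p).$$

The weight *represents* $f$ if $f-T\mu$ is constant almost everywhere on $\Omega$. It is *null* if it represents $0$.

With $\delta(p(x))$ denoting the surface measure $d_Hx$ on $H_p$, we have

$$\nabla T\mu=\int_Z e\,\delta(p(x))\,d\mu(p).\tag{2.1}$$

Thus the total variation of $\nabla T\mu$ on $\Omega$ is at most $C\|\mu\|$, where $C$ depends only on $\Omega$. Convergence of weights means convergence against continuous functions with compact support in $Z$. By (2.1), $\mu_n\to\mu$ implies $\nabla T\mu_n\to\nabla T\mu$ as distributions on $\Omega$.

A *signed network of size* $N$ is a function

$$F(x)=c+\sum_{i=1}^N\varepsilon_i\vartheta(p_i(x)),\qquad c\in\mathbb R,\quad \varepsilon_i=\pm1,\quad p_i\in Z.$$

Units may repeat, so integer output weights are included. The weight of $F$ is $\mu_F=\frac12\sum_i\varepsilon_i(\delta_{p_i}-\delta_{-p_i})$. An *equal-weight quadrature* of $\mu$ is a sequence of signed networks $F_n$ of size $O(n)$ with $\mu_{F_n}/n\to\mu$, where $n$ runs through an infinite set of positive integers. Errors are measured by

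$$\operatorname{Var}u=\min_{c\in\mathbb R}\frac1{|\Omega|}\int_\Omega(u-c)^2\,dx.$$

For a Borel set $S\subset Z$, let $n_S(x)$ be the number of distinct hyperplanes $H_p$, $p\in S$, that contain $x$. The *length* of $S$ is its one-dimensional Hausdorff measure. The *sheet number* $k(\mu)\in\{0,1,\dots,\infty\}$ is the least $k$ such that $\mu$ is carried by a Borel set $S$ with $n_S\le k$ on a subset of $\Omega$ of positive measure.

## 3 Arcs and abelian differentials

Let $s\mapsto p_s=(e(s),b(s))$ be a regular analytic arc in $Z$, and let a dot denote differentiation in $s$. The affine function $\dot p_s$ is not identically zero on $H_{p_s}$. So for $w$ integrable and $\psi$ bounded, the area formula gives

$$\iint_{H_{p_s}\cap\Omega}\psi(x,s)\,d_Hx\;w(s)\,ds=\int_\Omega\ \sum_{s:\,p_s(x)=0}\frac{\psi(x,s)\,w(s)}{|\dot p_s(x)|}\,dx.\tag{3.1}$$

Call the arc *increasing* if $\dot p_s>0$ on $H_{p_s}\cap\Omega$ for every $s$. The sets $K_{p_s}$ then increase strictly, and each $x\in\Omega$ lies on at most one hyperplane of the arc, with parameter $s(x)$. By (2.1) and (3.1), the differential of $\int\vartheta(p_s(x))w(s)\,ds$ is $-w(s(x))\,ds(x)$ on the region swept by the arc, and is zero elsewhere.

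Identify $H_p$ with the point $[e:b]$ of complex projective space $\mathbb P^d$. The equation $e\cdot x+b=0$ defines a projective hyperplane $x^\perp$. Let $\mathcal C\subset\mathbb P^d$ be a reduced algebraic curve of degree $k$, possibly singular or reducible. For generic $x$, the hyperplane $x^\perp$ meets $\mathcal C$ transversally in points $P_1(x),\dots,P_k(x)$. The *trace* of a rational differential $\omega$ on $\mathcal C$ is the rational one-form

$$\operatorname{Tr}\omega=\sum_{j=1}^kP_j^*\omega .$$

The differential is *abelian* if its trace is zero. On a smooth curve the abelian differentials are the holomorphic ones; that these have zero trace is Abel's theorem. We shall use Bol's bound: the abelian differentials on a reduced curve of degree $k$ form a space of dimension at most $(k-1)(k-2)/2$. See [7] and [16] for these facts.

Suppose that $\mathcal C$ and $\omega$ are defined over $\mathbb R$ and that $\omega$ vanishes identically on no component. We say that a weight $\mu$ *belongs to* $(\mathcal C,\omega)$ if:

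1. for almost every $x\in\Omega$, all the points $P_j(x)$ are real;
2. up to a countable set, $\{p\in Z:[p]\in\mathcal C\}$ is a disjoint union of increasing analytic arcs;
3. $\mu$ is carried by these arcs, and on each of them $\mu=\frac12w(s)\,ds$, where $\omega=w(s)\,ds$.

Each hyperplane occurs twice, as $\pm p$. Hence

$$d(T\mu)=-\operatorname{Tr}\omega\quad\text{on }\Omega.\tag{3.2}$$

When $\omega$ is abelian, we call $\mu$ an *abelian weight of degree* $k$. An abelian weight is null by (3.2). It is carried by a set of finite length, since a real projective curve has finite length.

## 4 The main theorems

Two weights represent the same function exactly when their difference is null. So uniqueness is a statement about null weights.

**Theorem 4.1 (Uniqueness Theorem)** *Let $S\subset Z$ be a Borel set.*

(a) *If $n_S=0$ almost everywhere in $\Omega$, then $|\mu|(S)=0$ for every null weight $\mu$. This applies when $S$ has zero length, and when $S$ is purely unrectifiable of $\sigma$-finite length.*

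(b) *Suppose that $n_S\le k$ on a subset of $\Omega$ of positive measure, where $1\le k<\infty$. This holds for some $k$ whenever $S$ has finite length. Then every nonzero null weight $\mu$ carried by $S$ is an abelian weight of degree $k(\mu)$, and $3\le k(\mu)\le k$. The null weights carried by $S$ form a space of dimension at most $(k-1)(k-2)/2$.*

The next theorem identifies the sheet number with an error of quadrature.

**Theorem 4.2 (Quadrature Theorem)** *Let $\mu$ represent a function $f$ that is real-analytic on $\Omega$. Every equal-weight quadrature of $\mu$ satisfies*

$$\liminf_{n\to\infty}\operatorname{Var}(F_n-nf)\ge\frac{k(\mu)}{12}.$$

*If $k(\mu)<\infty$, there is such a quadrature, defined for all $n$ and of size at most $n\|\mu\|$, for which the variance tends to $k(\mu)/12$.*

Together the theorems describe near-cancellation in finite networks. The following corollary applies in particular to the difference of two signed networks with nearly equal outputs.

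**Corollary 4.3** *Let $F_n$ be signed networks of size $O(n)$ with $\operatorname{Var}F_n\le\sigma^2$. Every nonzero limit point of $\mu_{F_n}/n$ is an abelian weight whose degree satisfies*

$$3\le k\le12\sigma^2.$$

*In particular, $\mu_{F_n}/n\to0$ if $\sigma<1/2$. Conversely, every abelian weight of degree $k$ has an equal-weight quadrature with $\operatorname{Var}F_n\to k/12$.*

For $\Lambda>0$, let $E_n(f,\Lambda)$ be the infimum of $\operatorname{Var}(f-F/n)$ over signed networks $F$ of size at most $\Lambda n$. This is the least mean square error with output weights $\pm1/n$.

**Corollary 4.4** *If $f$ is real-analytic and square integrable on $\Omega$, then*

$$\lim_{n\to\infty}12\,n^2E_n(f,\Lambda)=\min\{k(\mu):\mu\text{ represents }f,\ \|\mu\|\le\Lambda\},$$

*where $\min\emptyset=\infty$. In particular the limit exists, and it is an integer or $\infty$.*

## 5 The case of three sheets

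Let $d=2$, and let $\Omega$ be a small disc about $(-1,0)$. The equation

$$s^3+x_1s+x_2=0$$

has three real roots $s_1(x),s_2(x),s_3(x)$, and their sum is zero. The level sets of each root are lines. Therefore

$$F_n=\lfloor ns_1\rfloor+\lfloor ns_2\rfloor+\lfloor ns_3\rfloor$$

is a signed network whose size is of order $n$. Almost everywhere it takes only the values $-1$ and $-2$, so $\operatorname{Var}F_n\le1/4$. Yet $\mu_{F_n}/n$ has a nonzero limit, which belongs to the cubic $[s:1:s^3]$ with the differential $-ds$. Thus the threshold $1/2$ in Corollary 4.3 is exact. Relations of this kind between three families of lines go back to Graf and Sauer (see [16]).

On any $\Omega$ and for any $k\ge3$, choose nonzero, pairwise nonparallel vectors $v_1,\dots,v_k$ with sum zero. The identity $\sum_jv_j\cdot x=0$ gives an abelian weight of degree $k$, so every degree occurs. Summing infinitely many such weights with distinct directions shows that finite length cannot be replaced by $\sigma$-finite length in Theorem 4.1(b).

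The dimension bound is also attained. Take a smooth real plane curve of degree $k$ that meets $x_0^\perp$ in $k$ distinct real points. On a small disc about $x_0$, each real holomorphic differential gives a null weight, and the genus is $(k-1)(k-2)/2$.

## 6 Preliminary lemmas

In the first three lemmas, $\mu$ represents a real-analytic function $f$. For a bounded Borel function $\varphi$ on $S^{d-1}$, define a measure on $\Omega$ by

$$M_\varphi=\int_Z\varphi(e)\,\delta(p(x))\,d\mu(p)=\sum_{r=1}^d\partial_rT(e_r\varphi\mu).\tag{6.1}$$

Recovering such moments by differentiation is a familiar device in support theorems for the Radon transform (cf. Strichartz [19]). Here it is done with iterated Laplacians.

**Lemma 6.1** *For every weight $\nu$ and every homogeneous polynomial $Y$ of degree $2l$,*

$$\triangle^lT(Y\nu)=Y(\partial)T\nu.\tag{6.2}$$

*If $\varphi$ is an odd polynomial, then $M_\varphi$ is a real-analytic function on $\Omega$. If $\varphi$ is odd and $C^\infty$, then $M_\varphi$ is a $C^\infty$ function on $\Omega$.*

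P r o o f. Both $Y(e)\triangle^l\vartheta(p(x))$ and $Y(\partial)\vartheta(p(x))$ equal $Y(e)\vartheta^{(2l)}(p(x))$. Integration in $p$ gives (6.2). An even polynomial agrees on the sphere with a homogeneous one. Hence, by (6.2) and analytic regularity for elliptic equations, $T(Y\mu)$ is real-analytic on $\Omega$ for every even polynomial $Y$. Now apply (6.1).

For the last claim let $\chi$ be even and smooth on the sphere. Take $\beta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$, and put $a(\xi)=(1-\beta(\xi))\chi(\xi/|\xi|)$. A smooth Fourier multiplier acts on a plane wave of direction $e$ through its values on the line $\mathbb Re$. Therefore

$$T(\chi\mu)=a(D)T\mu+\beta(D)T(\chi\mu).$$

The second term is smooth. The first is smooth on $\Omega$, because $T\mu$ is bounded on $\mathbb R^d$ and smooth on $\Omega$, and the kernel of $a(D)$ is smooth and rapidly decreasing away from the origin. Apply (6.1) again. □

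Define a finite measure $G$ on $\Omega\times S^{d-1}$ by

$$\int\psi\,dG=\int_Z\int_{H_p\cap\Omega}\psi(x,e)\,d_Hx\,d\mu(p),$$

and put $\pi(x,e)=(e,-e\cdot x)$. Since $(x,e)$ determines $p$, the same formula with $|\mu|$ gives $|G|$. The map $\pi$ is continuous and open, and every section $H_p\cap\Omega$ has positive area. It follows that

$$|G|(\pi^{-1}S)=0\iff|\mu|(S)=0,\qquad \operatorname{supp}G=\pi^{-1}(\operatorname{supp}\mu).\tag{6.3}$$

**Lemma 6.2** *There are odd finite measures $m_x$ on $S^{d-1}$ such that $dG=dm_x(e)\,dx$. If $n_S=0$ almost everywhere, then $|\mu|(S)=0$.*

P r o o f. Let $A\subset\Omega$ be a Borel set of measure zero. For a polynomial $Y$, the measure $M_Y$ vanishes on all Borel subsets of $A$. This follows from Lemma 6.1 when $Y$ is odd, and from the oddness of $\mu$ when $Y$ is even. Polynomials are dense in $C(S^{d-1})$, so $|G|(A\times S^{d-1})=0$. The projection of $|G|$ to $\Omega$ is therefore absolutely continuous, and disintegration gives the measures $m_x$. The last assertion follows from (6.3). □

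We call $m_x$ the *slice* of $\mu$ at $x$. Outside one null set, $\int Y\,dm_x=M_Y(x)$ for all polynomials $Y$. Let $N(x)$ be the number of antipodal pairs in $\operatorname{supp}m_x$.

**Lemma 6.3** *The function $N$ is almost everywhere equal to a constant $N_\mu\in\{0,1,\dots,\infty\}$, and $N_\mu\le k(\mu)$.*

P r o o f. We claim that $N(x)\ge j$ if and only if

$$\det\Big(\int Y_iY'_l\,dm_x\Big)_{i,l=1}^j\ne0$$

for some even polynomials $Y_i$ and odd polynomials $Y_l'$. If $N(x)<j$, the matrix is a sum of fewer than $j$ matrices of rank at most one.

If $N(x)\ge j$, take $j$ disjoint symmetric open sets that meet the support. In the $l$-th set choose a compactly supported odd continuous function with nonzero integral, and a compactly supported even continuous function equal to $1$ on its support. These functions give an invertible diagonal matrix. Uniform approximation by polynomials proves the claim.

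By Lemma 6.1 each determinant is real-analytic in $x$. It therefore vanishes identically or is nonzero almost everywhere. Hence $\{N\ge j\}$ has zero or full measure for each $j$, and $N$ is constant almost everywhere.

If $S$ carries $\mu$, then for almost every $x$ the slice $m_x$ is carried by $\{e:\pi(x,e)\in S\}$. Thus $N\le n_S$ almost everywhere. □

**Lemma 6.4** *If $S$ has finite length, then $n_S<\infty$ almost everywhere. If $S$ has zero length, or is purely unrectifiable of $\sigma$-finite length, then $n_S=0$ almost everywhere.*

P r o o f. Split $S$ into finitely many parts. For each part choose coordinates $x=(y,t)$ in which its hyperplanes have equations $t+a\cdot y+\beta=0$, with $(a,\beta)$ bounded. The hyperplanes through $(y,t)$ form the fibre over $t$ of the linear map $(a,\beta)\mapsto-a\cdot y-\beta$.

For fixed $y$, the integral in $t$ of the number of points of the part in this fibre is at most a constant times its length [13, Theorem 7.7]. For a purely unrectifiable set of finite length, the image is null for almost every $y$, by the Besicovitch–Federer projection theorem [13, Theorem 18.1]. Fubini's Theorem gives the assertions. □

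## 7 Proofs of the main theorems

We first decompose a weight with finitely many sheets into monotone families of half-spaces. The algebraic curve is then found from the moments of these families. The best quadrature is obtained by rounding along each of them.

### 7.1 Decomposition into sweeps

A *sweep* is a continuous path $\gamma:(0,|\Omega|)\to Z$ such that $K_{\gamma(s)}$ increases with $s$ and has volume $s$.

**Proposition 7.1** *Let $\mu$ represent a real-analytic function $f$, and suppose $1\le N_\mu=k<\infty$.*

(i) *Apart from a discrete set, $\operatorname{supp}\mu$ is a disjoint union of increasing analytic arcs, on which $\mu$ has a nonvanishing analytic density.*

(ii) *There are sweeps $\gamma_1,\dots,\gamma_k$ and atomless signed measures $\nu_j$ on $(0,|\Omega|)$, with $\sum_j\|\nu_j\|=\|\mu\|$, such that $\mu$ is the odd part of the sum of the image measures $\gamma_j(\nu_j)$. Thus*

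$$f=c+\sum_{j=1}^ku_j,\qquad u_j=\int \mathbf 1_{K_{\gamma_j(s)}}\,d\nu_j(s).$$

(iii) *Outside a relatively closed null set $X\subset\Omega$, the $u_j$ are analytic, their gradients are nonzero and pairwise nonparallel, and $n_{\operatorname{supp}\mu}=k$.*

P r o o f. **Finding the sheets.** For almost every $x$ there are $g_j\ne0$ and pairwise nonparallel unit vectors $e^j$ such that

$$M_Y(x)=\sum_{j=1}^kg_jY(e^j)\quad\text{for all odd polynomials }Y.\tag{7.1}$$

Fix one such point $x_*$. Rotate the coordinates $x=(y,t)$ so that at $x_*$ the numbers $e^j_d$ are nonzero and the ratios $e^j_1/e^j_d$ are distinct. Choose even polynomials $Y_1,\dots,Y_k$ for which $V=(Y_i(e^j))_{i,j}$ is invertible at $x_*$.

The matrices $A_r(x)=(M_{e_rY_iY_l}(x))_{i,l}$ are analytic on $\Omega$. Almost everywhere they satisfy

$$A_r=V\operatorname{diag}(g_je^j_r)\,V^{\mathsf T}.\tag{7.2}$$

Let $h$ be the product of $\det A_d$ and the discriminant of the characteristic polynomial of $A_1\operatorname{adj}A_d$. Then $h$ is analytic and $h(x_*)\ne0$. Let $X$ be its zero set.

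Near a point $x_0\notin X$, the matrix $A_1A_d^{-1}$ has simple eigenvalues and analytic spectral projections $\Pi_j$. By (7.2), the analytic functions

$$a^j_r=\operatorname{tr}(\Pi_jA_rA_d^{-1}),\qquad 1\le r<d,$$

agree almost everywhere, after relabelling, with $e^j_r/e^j_d$. So they are real, and we may take $e^j=(a^j,1)/|(a^j,1)|$. The numbers $a^j_1$ are distinct.

Now choose $k$ odd polynomials whose matrix of values at the points $e^j(x_0)$ is invertible. Solving (7.1) shows that the $g_j$ are analytic near $x_0$. Then (7.2) holds everywhere near $x_0$, and so no $g_j$ vanishes.

**Finding the arcs.** By (6.3), the elements of $\operatorname{supp}\mu$ whose hyperplanes contain a point $x$ near $x_0=(y_0,t_0)$ are exactly $\pm p^j(x)$, where $p^j(x)=\pi(x,e^j(x))$. Every hyperplane close to $H_{p^j(x_0)}$ meets the line $y=y_0$ close to $x_0$. Hence, near $p^j(x_0)$, the support of $\mu$ is the arc $p_s=p^j(y_0,s)$.

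Differentiation of $p_s(y_0,s)=0$ gives $\dot p_s(y_0,s)=-e^j_d\ne0$. So the arc is regular, and its hyperplanes foliate a neighborhood of $x_0$, in which $dx=|\dot p_s(x)|\,ds\,d_Hx$. Comparison with the definition of $G$ shows that $\mu=\frac12w(s)\,ds$ on the arc, where $w=g_j|\dot p_s(x)|$. This density is analytic and nonzero.

Call $p\in\operatorname{supp}\mu$ *exceptional* if $H_p\cap\Omega\subset X$. We have shown that the support is such an arc near each nonexceptional point. Exceptional points do not accumulate in $Z$. Otherwise, on almost every member of a family of parallel segments crossing the limiting hyperplane, $h$ would have zeros accumulating inside $\Omega$, and $h$ would vanish identically.

**The arcs are increasing.** Suppose that $p_{s_1}(x_1)=\dot p_{s_1}(x_1)=0$ for a nonexceptional point $p_{s_1}$ and some $x_1\in\Omega$. Choose an odd smooth $\varphi$ supported in two small caps about $\pm e(s_1)$, nonnegative on the first cap and equal to $1$ near its center.

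For $x$ near $x_1$, only a short piece of our arc and its opposite contribute to $M_\varphi$. By (3.1),

$$M_\varphi(x)=\sum_{s:\,p_s(x)=0}\frac{\varphi(e(s))\,w(s)}{|\dot p_s(x)|}$$

almost everywhere near $x_1$. All terms have the same sign, so $M_\varphi$ is essentially unbounded near $x_1$. This contradicts Lemma 6.1.

Since $H_{p_s}\cap\Omega$ is connected, $\dot p_s$ has constant sign on it. Each component of the nonexceptional part of the support can therefore be oriented as an increasing arc. This proves (i). From now on an arc means one of these components.

**Joining the arcs.** At either end of an arc the sets $K_p$ converge monotonically. If the limiting volume is neither $0$ nor $|\Omega|$, then $p$ converges in $Z$, because an element of $Z$ is determined by $K_p$ up to null sets. The limit is exceptional.

Let $i(p)$ and $o(p)$ count the arcs that end and begin at an exceptional point $p$. Every $x\notin X$ is swept by exactly $2k$ arcs. Any finitely many arcs that end at $p$ sweep a common open set, so $i(p)\le2k$. By symmetry, $o(p)=i(-p)\le 2k$.

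The indicator of the region swept by an arc is, almost everywhere, the difference of the indicators of its two limiting sets. Sum these differences over all arcs, on a ball with closure in $\Omega$. Only finitely many terms are nonconstant there. The sum equals $2k$, while its jump across $H_p$ is $2(i(p)-o(p))$. Hence $i(p)=o(p)$.

At every exceptional point, match the incoming arcs with the outgoing arcs, symmetrically under $p\mapsto-p$. Since exceptional points do not accumulate in $Z$, each maximal chain of arcs is a sweep when parametrized by volume. Each chain passes exactly once through each $x\notin X$, so there are $2k$ chains. No chain contains both $p$ and $-p$, since its sets $K_p$ are nested.

Choose one chain $\gamma_j$ from each opposite pair, and let $\nu_j$ be $2\mu$ restricted to it. By Lemma 6.2, $\mu$ has no atoms, and (ii) follows. Off $X$ we have $\nabla u_j=g_je^j$ locally, after relabelling. This gives (iii). □

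If $N_\mu=0$, then $\mu=0$ by (6.3). Together with Lemma 6.3 and part (iii), this shows that

$$k(\mu)=N_\mu\tag{7.3}$$

whenever $\mu$ represents a real-analytic function. In particular, by (3.1), the sheet number of an abelian weight is its degree.

### 7.2 Proof of the Uniqueness Theorem

It costs nothing to allow a polynomial in place of the zero function.

**Proposition 7.2** *Let $\mu$ represent a polynomial $f$, with $1\le k(\mu)=k<\infty$. Then $\mu$ belongs to a pair $(\mathcal C,\omega)$ with $\deg\mathcal C=k$ and $\operatorname{Tr}\omega=-df$.*

P r o o f. **Constructing the curve.** This step is a form of the classical converse of Abel's theorem. We follow the method of traces used by Wood [23], Henkin and Passare [7], and Weimann [22].

Work in a small box about a point $x_0\notin X$, with the notation of Section 7.1. Put $c_j=\partial_tu_j\ne0$ and $z_j=a^j_1$. For multi-indices $\alpha$ in $d-1$ variables, set

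$$L_\alpha=\sum_{j=1}^kc_j\,(a^j)^\alpha .$$

Both $u_j$ and $a^j$ are functions of the parameter of the $j$-th arc. Every function $U$ of that parameter satisfies $\partial_{y_r}U=a^j_r\,\partial_tU$. Apply this to a primitive of $(a^j)^\alpha\,du_j$, differentiate in $t$, and sum over $j$. We obtain $\partial_{y_r}L_\alpha=\partial_tL_{\alpha+1_r}$, where $1_r$ is the $r$-th unit multi-index. Since $L_0=\partial_tf$,

$$\partial_t^{|\alpha|}L_\alpha=\partial_y^\alpha\partial_tf.\tag{7.4}$$

So far only the analyticity of $f$ has been used. As $f$ is a polynomial, each $L_\alpha$ is a polynomial in $t$ for fixed $y$.

Fix $y$ and let $Q(z,t)=\prod_j(z-z_j(t))$. The equations

$$\sum_jc_jz_j^iQ(z_j,t)=0,\qquad 0\le i<k,$$

form a linear system for the nonleading coefficients of $Q$. Its matrix $(\sum_jc_jz_j^{i+l})_{0\le i,l<k}$ is invertible, because the $z_j$ are distinct and the $c_j$ are nonzero. So the coefficients of $Q$ are real rational functions of $t$. The same is then true of

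$$Q_\alpha(z,t)=\sum_jc_j(a^j)^\alpha\,\frac{Q(z,t)-Q(z_j,t)}{z-z_j}.$$

Putting $z=z_j$ gives

$$c_j(a^j)^\alpha=\frac{Q_\alpha(z_j,t)}{\partial_zQ(z_j,t)}.$$

Thus there are real rational functions $c$ and $a$ on the plane curve $Q=0$ whose values at $(z_j(t),t)$ are $c_j$ and $a^j$. Each component of that curve contains one of the graphs $z=z_j(t)$.

The map $(z,t)\mapsto[a:1:-t-a\cdot y]$ is birational onto its image, since $z=a_1$ and $t$ can be read from the image point. The closure $\mathcal C$ of the image is the Zariski closure of the $k$ arcs, so it does not depend on $y$. For each $y$ and all but finitely many $t$, the hyperplane $(y,t)^\perp$ contains exactly $k$ points of $\mathcal C$ with $e_d\ne0$. Hence $\deg\mathcal C=k$. The real rational differential $\omega=-c\,dt$, formed for one value of $y$, pulls back to $-du_j$ from the $j$-th arc.

**Passing to all of $\Omega$.** For $Y$ homogeneous of degree $2l$, let $\tilde Y=Y(e)/(e\cdot e)^l$. This is a rational function on $\mathcal C$, since every component contains a real arc. Near $x_0$,

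$$dT(Y\mu)=-\operatorname{Tr}(\tilde Y\omega).$$

The left side is analytic on $\Omega$ and the right side is rational. So for almost every $x\in\Omega$,

$$\sum_{j=1}^k\tilde Y(p^j(x))\,du_j=-\sum_{j=1}^k\tilde Y(P_j(x))\,P_j^*\omega\qquad\text{for all }Y.$$

For almost every $x$, the covectors $du_j$ and $P_j^*\omega$ are nonzero, and $e\cdot e\neq0$ at each $P_j(x)$. The functions $\tilde Y$ form an algebra with identity that separates the points of $x^\perp$ at which $e\cdot e\neq0$. Hence the two sets of $k$ points coincide, and corresponding covectors agree.

It follows that the $P_j(x)$ are real, that every arc of $\operatorname{supp}\mu$ lies on $\mathcal C$, and that $\mu=\frac12\omega$ on it. Conversely, every smooth real arc of $\mathcal C$ in $Z$, however short, sweeps a set of positive measure and so meets $\operatorname{supp}\mu$. As the support is closed, it contains all these arcs. Thus $\mu$ belongs to $(\mathcal C,\omega)$, and (3.2) gives the trace. □

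P r o o f  o f  T h e o r e m  4.1. Part (a) and the remark on finite length follow from Lemmas 6.2 and 6.4.

In part (b), a nonzero null weight carried by $S$ has $1\le k(\mu)\le k$. By Proposition 7.2 it is abelian of degree $k(\mu)$. The vectors $\nabla u_j$ are nonzero and pairwise nonparallel, and their sum is zero. So there are at least three of them.

Given finitely many such weights, let $\mathcal C$ be the union of their curves. For almost every $x$, each point of $\mathcal C\cap x^\perp$ corresponds to an atom of one of the slices, and hence to a hyperplane of $S$. Therefore $\deg\mathcal C\le k$. Extend each differential by zero to the other components. It remains abelian, and a linear relation among the differentials gives the same relation among the weights. Bol's bound completes the proof. □

### 7.3 Proof of the Quadrature Theorem

For the lower bound we sort the units by direction. The units in each class compute an integer-valued function, which must commit a rounding error. Plancherel's Theorem shows that these errors add.

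**Separating directions.** Passing to a subsequence, we may assume that $\operatorname{Var}(F_n-nf)\to\sigma^2<\infty$. Write $\mu_n=\mu_{F_n}/n$ and

$$r_n=\mathbf 1_\Omega\,(F_n-nf-c_n),$$

with constants $c_n$ chosen so that $\|r_n\|_2^2\to\sigma^2|\Omega|$. We may also assume that the projections of $|\mu_n|$ to $S^{d-1}$ converge weakly to a finite measure $\kappa$. The projection of $|\mu|$ is at most $\kappa$.

Let $\mathcal A$ be a finite partition of the sphere into symmetric Borel sets with $\kappa$-null boundaries. For $A\in\mathcal A$ put

$$v_A(x)=\int_Ae\,dm_x(e).$$

Then $v_A=\nabla T(\mathbf 1_A\mu)$ is integrable on $\Omega$.

Given $\epsilon>0$, choose homogeneous polynomials $Y_A$ of positive even degree such that

$$\sum_AY_A^2\le1\ \text{ on }S^{d-1},\qquad\int|Y_A-\mathbf 1_A|\,d\kappa<\epsilon.$$

To do so, first approximate the indicators by even continuous functions with disjoint supports and values in $[0,1)$, and then approximate these uniformly. Let $R_A$ be the Fourier multiplier with symbol $Y_A(\xi/|\xi|)$. By Plancherel's Theorem,

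$$\sum_A\|R_Ar_n\|_2^2\le\|r_n\|_2^2.\tag{7.5}$$

Fix $A$, drop it from the subscripts, and let $2l$ be the degree of $Y$. Since $\triangle^lR=Y(\partial)$, Equation (6.2) shows that

$$h_n=T(Y(\mu_n-\mu))-Rr_n/n$$

satisfies $\triangle^lh_n=0$ on $\Omega$. The $h_n$ are bounded in $L^2(\Omega)$, and their gradients tend to zero as distributions. By interior elliptic estimates, $\nabla h_n\to0$ locally uniformly.

Let $I_n$ be the sum of those terms $\varepsilon_i\vartheta(p_i(x))$ of $F_n$ whose directions lie in $A$. It is integer-valued, and almost everywhere on $\Omega$

$$Rr_n=I_n-nq_n,\qquad q_n=T(Y\mu)+h_n-T((Y-\mathbf 1_A)\mu_n)+\text{const}.$$

For an open set $\Omega'$ with closure in $\Omega$, the bound following (2.1) gives

$$\limsup_n\,|\nabla q_n-v\,dx|(\Omega')\le C\epsilon,\tag{7.6}$$

where the left side is a total variation. Here and below, $C$ depends only on $\Omega$.

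**The rounding error.** Fix $D>0$. Consider the cubes $J$ of a grid of side $D/n$ that lie in $\Omega'$, and let $v_J$ be the mean of $v$ on $J$. The step functions with values $v_J$ converge to $v$ in $L^1(\Omega')$. By (7.6) and the Poincaré inequality for functions of bounded variation, there are constants $c_J$ such that

$$\limsup_n\sum_J\int_J|nq_n-nv_J\cdot x-c_J|\,dx\le CD\epsilon.\tag{7.7}$$

Let $\rho(t)=\operatorname{dist}(t,\mathbb Z)^2$. This function has Lipschitz constant $1$, period $1$ and mean $1/12$. Since $I_n$ is integer-valued,

$$(Rr_n)^2\ge\rho(nq_n).$$

Along a suitable edge direction of $J$, the function $nv_J\cdot x$ runs through an interval of length at least $D|v_J|/\sqrt d$. Counting full periods, we find that the mean of $\rho(nv_J\cdot x+c_J)$ on $J$ is at least $\frac1{12}\eta_D(v_J)$, where

$$\eta_D(v)=\max\Big\{0,\,1-\frac{\sqrt d}{D|v|}\Big\},\qquad\eta_D(0)=0.$$

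The function $\eta_D$ is bounded and Lipschitz. With (7.7) we conclude that

$$\liminf_n\|Rr_n\|_2^2\ge\frac1{12}\int_{\Omega'}\eta_D(v)\,dx-CD\epsilon.$$

Sum over $A$ and use (7.5). Then let $\epsilon\to0$, $D\to\infty$ and $\Omega'\uparrow\Omega$, in that order. The result is

$$12\sigma^2|\Omega|\ge\int_\Omega\#\{A\in\mathcal A:v_A(x)\ne0\}\,dx.\tag{7.8}$$

Now take a sequence of such partitions whose mesh, on the sphere with antipodes identified, tends to zero. The vector measure $e\,dm_x$ is even and has the same support as $m_x$. Every symmetric open set that meets this support contains a cell with $v_A(x)\neq0$ once the partition is fine enough. Otherwise Riemann sums along a subsequence would show that $e\,dm_x$ vanishes on that set.

So the lower limit of the integrand in (7.8) is at least $N(x)$. Fatou's Lemma and (7.3) give $12\sigma^2\ge k(\mu)$.

**Constructing the quadrature.** The case $k(\mu)=0$ is trivial. Otherwise use Proposition 7.1 to write $u_j(x)=\phi_j(s_j(x))$, where

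$$\phi_j(s)=\nu_j([s,|\Omega|)),\qquad s_j(x)=\min\{s:x\in K_{\gamma_j(s)}\}.$$

The function $\phi_j$ is continuous and has total variation $\|\nu_j\|$. By Banach's indicatrix formula, the number of solutions $s$ of $n\phi_j(s)+\theta\in\mathbb Z$ has mean $n\|\nu_j\|$ over $\theta\in[0,1)$. Choose $\theta_{j,n}$ for which this number does not exceed its mean, and put

$$F_n=\sum_{j=1}^k\lfloor nu_j+\theta_{j,n}\rfloor.$$

Almost everywhere, $F_n$ is a signed network of size at most $n\|\mu\|$, with its units on the sweeps. The step functions $\lfloor n\phi_j+\theta_{j,n}\rfloor/n$ converge uniformly to $\phi_j$ and have bounded variation uniformly in $n$. Their derivatives therefore converge weakly to $-\nu_j$, and so $\mu_{F_n}/n\to\mu$.

With $B(t)=t-\lfloor t\rfloor-\frac12$, we have

$$nf-F_n=\text{const}+\sum_jB(nu_j+\theta_{j,n}).$$

By Proposition 7.1(iii), each $u_j$ and each pair $(u_i,u_j)$ with $i\ne j$ is a submersion off $X$. So each maps Lebesgue measure on $\Omega$ to an absolutely continuous measure. By the Riemann–Lebesgue Lemma, the functions $nu_j+\theta_{j,n}$ become equidistributed modulo $1$, both singly and in pairs. Since $B$ has mean $0$ and $B^2$ has mean $1/12$, the variance tends to $k/12$. This proves Theorem 4.2. □

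P r o o f  o f  t h e  c o r o l l a r i e s. Suppose that $F_n$ has size at most $\Lambda n$ and that $\operatorname{Var}(F_n-nf)$ is bounded. Every subsequence of $\mu_{F_n}/n$ has a further subsequence converging to a weight $\mu$ with $\|\mu\|\le\Lambda$. Since $\nabla F_n/n\to\nabla f$ as distributions, $\mu$ represents $f$. The two halves of Theorem 4.2 now give Corollary 4.4. Taking $f=0$ and adding Theorem 4.1(b) gives Corollary 4.3. □

## 8 Polynomials, the Gaussian and other activation functions

A nonzero weight of the form $w(e,b)\,de\,db$ has atomless slices, and so has infinitely many sheets. Hence, for an analytic target, no equal-weight quadrature of such a formula has root mean square error $O(1/n)$. This includes the formula of [9]. Whether some other weight does better depends on the target.

**Proposition 8.1** *The limit in Corollary 4.4 is finite for every polynomial once $\Lambda$ is large enough. For $f(x)=\exp(-|x|^2)$ it is infinite, for every $\Omega$ and every $\Lambda$.*

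P r o o f. A polynomial is a finite sum of polynomial plane waves. Each of these is represented on $\Omega$ by a weight carried by one family of parallel hyperplanes.

Suppose that the Gaussian has a weight with $k<\infty$ sheets. The Gaussian is unchanged by the rotation made in Section 7.1. Put $L_l=\sum_jc_jz_j^l$. By (7.4), for fixed $y$,

$$L_l=b_l(y)W_l(t)+(\text{a polynomial in }t),\qquad b_l(y)=\partial_{y_1}^l\exp(-|y|^2),$$

where $W_l$ is the $l$-fold integral from $0$ of the derivative of $\exp(-t^2)$. The determinant $\det(L_{i+l})_{i,l=0}^k$ vanishes on an interval, since the matrix has rank at most $k$. It is an entire function of $t$, so it vanishes identically.

As $t\to\infty$ along the imaginary axis, l'Hôpital's rule gives $W_l(t)\sim(-2t)^{1-l}\exp(-t^2)$. Divide row $i$ by $(-2t)^{1-i}\exp(-t^2)$ and column $l$ by $(-2t)^{-l}$. In the limit,

$$\det(b_{i+l}(y))_{i,l=0}^k=0.$$

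This holds on an open set of $y$, and hence at $y=0$. But $b_l(0)$ is $(\sqrt{-1})^l$ times the $l$-th moment of a nondegenerate Gaussian measure, whose moment matrices are positive definite. This is a contradiction. □

For example, let $d=2$ and $f(x)=x_1^2+x_2^2$. Two sheets suffice. One does not, since the level curves are not straight. So $n^2E_n(f,\Lambda)\to1/6$ on every bounded convex domain, for all large $\Lambda$.

The Uniqueness Theorem passes to powers of the rectified linear unit. For the activation $t_+^q=\max(t,0)^q$, the part of a measure that has parity $(-1)^q$ contributes only a polynomial of degree at most $q$. We therefore consider the other part.

**Proposition 8.2** *Let $q\ge1$ be an integer, and let $\mu\neq0$ be a finite signed measure on $Z$ of parity $(-1)^{q+1}$. Suppose that $\int p(x)_+^q\,d\mu(p)$ agrees on $\Omega$ with a polynomial of degree at most $q$. Then $|\mu|$ vanishes on the sets of Theorem 4.1(a). If $k(\mu)<\infty$, then for almost every unit vector $u$ the measure $(e\cdot u)^q\mu$ is an abelian weight of degree $k(\mu)\ge q+3$. The value $q+3$ is attained.*

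P r o o f. Applying $Y(\partial)$ shows that $Y\mu$ is a null weight for every homogeneous polynomial $Y$ of degree $q$. For almost every $u$, the measure $\nu=(e\cdot u)^q\mu$ has the same null sets as $\mu$. Theorem 4.1 applied to $\nu$ gives the first two assertions, apart from the lower bound.

Let $e^j$ and $g_j$ describe a slice of $\nu$. The equations $\nabla T(Y\mu)=0$ say that

$$\sum_jg_j\,(e^j\cdot u)^{-q}\,Y'(e^j)=0$$

for every homogeneous $Y'$ of degree $q+1$. With at most $q+2$ sheets, a product of $q+1$ linear forms can be chosen to vanish at all but one of the $e^j$. This is impossible.

Finally, the $(q+1)$-st powers of $q+3$ pairwise nonproportional linear forms in two variables are linearly dependent. Such a relation gives a measure of the required kind on $q+3$ families of parallel hyperplanes. □

## 9 Discussion

The nonuniqueness of weights and the choice of a quadrature, raised separately in [9], are measured for analytic targets by one integer. It counts the hyperplanes through a typical point, and it is twelve times the least asymptotic variance of an equal-weight quadrature. For a nonzero null weight, when finite, it is also the degree of an algebraic curve.

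By projective duality, Corollary 4.3 concerns sets of red and blue points whose discrepancy stays bounded on an open family of half-spaces. Classical lower bounds, such as those of Alexander [1], average over all half-spaces. With only an open family available, a macroscopic imbalance can stay hidden, and it must then lie on an algebraic curve. Theorem 4.1(a) has a counterpart in restrictions on the supports of pluriharmonic measures (Bergqvist [5]).

Analyticity cannot be weakened to smoothness in Corollary 4.4. On the unit cube, take a smooth function of $x_1$ that is constant on one half and has positive derivative on the other. For large $\Lambda$ the limit is then $1/2$.

Three questions remain open. Our arguments use compactness, so they give no rate in Corollary 4.3. We do not know whether the restriction to size $O(n)$ can be removed. Nor do we know how to compute the least sheet number of a given polynomial. By Proposition 7.2 this is an algebraic problem, related to Waring's problem of writing a form as a sum of powers of linear forms.
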